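# A fourth-power law for Mann-type forward-backward iterations with drifting weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Mann-type iteration for finding a fixed point of a strict pseudocontraction that also solves finitely many monotone inclusions in a Hilbert space. Zhang's weak convergence theorem for this iteration requires step sizes bounded away from zero and gives no rate. Keeping its other hypotheses, we relate both matters to the speed $\delta_n$ at which the weights and the logarithms of the step sizes change. The step sizes $r_n$ may tend to zero if $\delta_n=O(r_n^4)$, or $\delta_n=O(r_n^2)$ for subdifferentials. Fast oscillations with bounded normalized partial sums are also allowed. If $\delta_n\le1$ is nonincreasing and $n\delta_n$ is nondecreasing, the residuals are $o(\delta_n^{1/4})$. Suppose further that $n\delta_n/\log n\to\infty$, the steps are regular and the space is infinite-dimensional. Then, already for two inclusions, the two conditions are necessary for convergence with all data and all weights of that speed, and the rate is optimal.

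**AMS Subject Classification:** 47H05; 47H09; 47J25.

**Keywords:** maximal monotone operator, strict pseudocontraction, variable weights, vanishing step sizes, last-iterate rate

## 1 Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is *$\nu$-inverse strongly monotone*, where $\nu>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

For $\kappa\in[0,1)$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction* exactly when $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone. We write $F(S)$ for its fixed point set. A *subdifferential* always means that of a proper convex lower semicontinuous function.

Our *data* consist of a $\kappa$-strict pseudocontraction $S:C\to C$, $\nu_m$-inverse strongly monotone mappings $A_m:C\to H$, and maximal monotone operators $M_m$ with domains in $C$, for $1\le m\le K$, such that

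$$\mathcal F:=F(S)\cap\bigcap_{m=1}^K(A_m+M_m)^{-1}(0)\ne\emptyset .$$

Starting from $x_0\in C$, consider the process

$$\begin{cases}u_{n,m}=(I+r_{n,m}M_m)^{-1}(x_n-r_{n,m}A_mx_n),\\ y_n=\sum_{m=1}^K\gamma_{n,m}u_{n,m},\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_ny_n+(1-\beta_n)Sy_n\big),\end{cases}\tag{1.1}$$

under the following restriction.

(a) There is $h\in(0,1)$ such that, for all $n$ and $m$,
$$h\le\alpha_n\le1-h,\quad\kappa\le\beta_n\le1-h,\quad\gamma_{n,m}\ge h,\quad\sum_m\gamma_{n,m}=1,\quad0<r_{n,m}\le2(1-h)\nu_m .$$

Extending work of Takahashi and Toyoda [1] and of Tada and Takahashi [2], Zhang obtained the following result.

**Theorem 1.1** ([3, Theorems 2.1 and 2.2]). *If (a) holds and $\inf_{n,m}r_{n,m}>0$, then $\{x_n\}$ converges weakly to $\bar x=\lim_nP_{\mathcal F}x_n$.*

For a single operator, Brézis and Lions had shown that no lower bound on the steps is needed.

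**Theorem 1.2** ([4]). *Let $M$ be maximal monotone with $M^{-1}(0)\neq\emptyset$. The sequence $x_{n+1}=(I+r_nM)^{-1}x_n$ converges weakly to a zero of $M$ if $\sum r_n^2=\infty$. For a subdifferential, $\sum r_n=\infty$ suffices.*

For several operators, Passty [5] proved convergence of averages of the iterates with vanishing steps. Combettes [6] treats common zeros with variable weights and intermittent activation, the steps in use being bounded below. Bartz, Dao and Phan [7] enlarge the range of steps and relaxations from above. Recently, Sulaver [8] found sharp conditions on vanishing resolvent parameters in a viscosity method, with the scale $r_n^2$ for monotone problems and $r_n$ for potential ones. That method has an anchoring term, which (1.1) lacks.

The purpose of this article is to determine how the variation of the weights affects (1.1). Theorem 2.1 replaces the lower bound in Theorem 1.1 by a relation between the size of the steps and the drift of the parameters. This relation holds automatically in the setting of Theorem 1.1. Theorem 2.3 estimates the residual

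$$E_n=\|y_n-Sy_n\|+\sum_{m=1}^K\|x_n-u_{n,m}\|$$

at every iterate. Theorem 2.5 shows that the relation and the rate are sharp in infinite dimension, for regular steps and regular speeds of larger order than $(\log n)/n$.

Several ideas are borrowed. The comparison of two discrete trajectories through monotonicity is in the spirit of Kobayashi [9]. The scales $r_n^2$ and $r_n$ appear in [4,8], and [8] also plays a rotation against a projection. Prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [10]; Bauschke and Tung [11] do this with translates of a function in $L^2(\mathbb R)$. Our examples use the weights to compress such a function, in analogy with parametric amplification of waves.

The next two lemmas are standard; see [12].

**Lemma 1.3.** *Let $\mathcal F$ be nonempty, closed and convex. Suppose that $\{\|x_n-z\|\}$ is nonincreasing for every $z\in\mathcal F$ and that all weak cluster points of $\{x_n\}$ lie in $\mathcal F$. Then $P_{\mathcal F}x_n$ converges strongly, and $x_n$ converges weakly to the same point.*

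**Lemma 1.4.** *Every monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator, and subdifferentials are maximal monotone. If $M$ is maximal monotone and $J=(I+rM)^{-1}$, $r>0$, then $J$ and $I-J$ are firmly nonexpansive. The graph of $M$, and that of any inverse strongly monotone mapping on $C$, is sequentially closed in the weak$\times$strong topology.*

Our set $\mathcal F$ is closed and convex, since it is an intersection of fixed point sets of nonexpansive mappings. Below, $L$ denotes a positive constant independent of $n$, which may change from line to line. For $x\in C$, put

$$e_{n,m}(x)=x-(I+r_{n,m}M_m)^{-1}(x-r_{n,m}A_mx),\qquad e_n=\sum_m\gamma_{n,m}e_{n,m},$$
$$g_n(x)=(1-\beta_n)(I-S)(x-e_n(x)),\qquad R_n=e_n+g_n,\qquad T_n=I-(1-\alpha_n)R_n .$$

Then $x_{n+1}=T_nx_n$ and $\|R_nx_n\|\le E_n$. Also put $v_{n,m}=(x_n-u_{n,m})/r_{n,m}$, so that $v_{n,m}-A_mx_n\in M_mu_{n,m}$.

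**Lemma 1.5.** *Assume (a). Then $T_n$ is nonexpansive. For $x^*\in\mathcal F$ and $\Phi_n=\langle R_nx_n,x_n-x^*\rangle$,*

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2h^2\Phi_n,\qquad E_n^2\le L\Phi_n,\tag{1.2}$$

*where $L$ depends only on $h$ and $K$. In particular, $\sum E_n^2\le L\|x_0-x^*\|^2$. Moreover, the numbers $\mu_{n,m}=\langle v_{n,m}-A_mx_n+A_mx^*,u_{n,m}-x^*\rangle\ge0$ satisfy*

$$\sum_nr_{n,m}\big(\mu_{n,m}+\|A_mx_n-A_mx^*\|^2\big)<\infty.\tag{1.3}$$

**Proof.** Drop the index $n$, and let a hat denote the difference of the values at two points of $C$. By the monotonicity of $M_m$, the number $\mu_m=\langle\hat e_m/r_m-\hat A_m,\hat x-\hat e_m\rangle$ is nonnegative. Expanding it and using $\langle\hat A_m,\hat x\rangle\ge\nu_m\|\hat A_m\|^2$ gives

$$\langle\hat e_m,\hat x\rangle\ge\Big(1-\frac{r_m}{4\nu_m}\Big)\|\hat e_m\|^2+Y_m,\qquad Y_m=r_m\mu_m+r_m\nu_m\Big\|\hat A_m-\frac{\hat e_m}{2\nu_m}\Big\|^2 .$$

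The first coefficient is at least $(1+h)/2$. Since $\beta\ge\kappa$, we also have $2\langle\hat g,\hat x-\hat e\rangle\ge\|\hat g\|^2$. As $\|\hat e\|^2\le\sum\gamma_m\|\hat e_m\|^2$, it follows that

$$2\langle\hat R,\hat x\rangle\ge\|\hat R\|^2+\sum_m\gamma_m\big(h\|\hat e_m\|^2+2Y_m\big).\tag{1.4}$$

Hence $\|\hat T\|^2\le\|\hat x\|^2-2\alpha(1-\alpha)\langle\hat R,\hat x\rangle\le\|\hat x\|^2$. Take the two points to be $x_n$ and $x^*$, and note that $e_m$ and $g$ vanish at $x^*$. Since $h\|y_n-Sy_n\|\le\|R_nx_n\|+\|e_n(x_n)\|$, we obtain (1.2). Thus $\sum\Phi_n<\infty$, and (1.4) yields (1.3). □

## 2 Main results

Put $\omega_m=2$ if $M_m$ is a subdifferential and $\omega_m=4$ otherwise. Define

$$t_{n,0}=(1-\alpha_n)(1-\beta_n),\qquad t_{n,m}=(1-\alpha_n)\gamma_{n,m}r_{n,m}\quad(1\le m\le K).$$

**Theorem 2.1.** *Let $\{x_n\}$ be generated by (1.1) under (a). Suppose that there are bounded positive sequences $\{s_{n,m}\}$, $1\le m\le K$, such that for every $m$*

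(b) $\displaystyle\sup_N\Big|\sum_{n=0}^N\Big(\frac{t_{n,m}}{s_{n,m}}-t_{n,0}\Big)\Big|<\infty$;

(c) $\displaystyle\log\frac{s_{n+1,m}}{s_{n,m}}=O(\rho_n)$, *where* $\rho_n=\min_{1\le j\le K}s_{n,j}^{\omega_j}$.

*Then $\{x_n\}$ converges weakly to $\bar x=\lim_nP_{\mathcal F}x_n\in\mathcal F$.*

**Proof.** Put $\ell_n=\rho_n^{-1/2}$ and $\varepsilon_n=(\sum_{i\ge n/2}E_i^2)^{1/2}$. Then $\inf\ell_n>0$ and $\varepsilon_n\to0$.

By (c), $|\log(\rho_{n+1}/\rho_n)|\le L\rho_n$. Since $\rho_n$ is bounded, $|\ell_{n+1}^2-\ell_n^2|\le L$. Hence there is $c>0$ such that, for $n\ge1$, we have $c\ell_n^2\le n/2$, and $\rho_i\le2\rho_n$ whenever $|i-n|\le c\ell_n^2$. Consequently,

$$\Big|\log\frac{s_{j,m}}{s_{i,m}}\Big|\le\frac{L|i-j|}{\ell_n^2}\qquad\text{if }|i-n|,\,|j-n|\le c\ell_n^2.\tag{2.1}$$

*Step 1. We run each operator on its own clock.* Set $s_{n,0}=1$, $u_{n,0}=y_n$ and $v_{n,0}=y_n-Sy_n$. Then

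$$x_{n+1}=x_n-\sum_{m=0}^Kt_{n,m}v_{n,m},\qquad t_{n,m}\|v_{n,m}\|\le E_n,\qquad\|u_{n,m}-x_n\|\le E_n .$$

We also have

$$\langle v_{j,m}-v_{i,m},u_{j,m}-u_{i,m}\rangle\ge-L(E_i^2+E_j^2).\tag{2.2}$$

For $m=0$, this follows from the monotonicity of $I-S$. For $m\ge1$, the left side is at least $\nu_ma^2-a(E_i+E_j)$, where $a=\|A_mx_j-A_mx_i\|$.

Let $\tau_{n,m}=\sum_{i<n}t_{i,m}/s_{i,m}$ and $\tau_n=\tau_{n,0}$. Then $h^2\le\tau_{n+1}-\tau_n\le1$, and (b) gives $|\tau_{n,m}-\tau_n|\le B$ for some $B>0$. For $\tau\in[\tau_{i,m},\tau_{i+1,m})$, put $i_m(\tau)=i$ and $V_m(\tau)=s_{i,m}v_{i,m}$. Define

$$X(\tau)=x_0-\sum_{m=0}^K\int_0^\tau V_m,\qquad G(\tau)=\sum_{i:\,|\tau_i-\tau|\le B+1}E_i .$$

All indices between $i_0(\tau)$ and $i_m(\tau)$ occur in $G(\tau)$, and $x_n=x_0-\sum_m\int_0^{\tau_{n,m}}V_m$. Therefore

$$\|X(\tau)-x_{i_0(\tau)}\|+\|X(\tau)-u_{i_m(\tau),m}\|+E_{i_m(\tau)}\le LG(\tau).\tag{2.3}$$

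In particular, $X$ is bounded.

*Step 2. The iterates move little in $O(\ell_n)$ steps.* Let $z$ be a weak cluster point of $\{x_n\}$. From now on, $n$ runs through a subsequence along which $x_n\rightharpoonup z$ and $\ell_n$ either is bounded or tends to infinity. Fix $\Lambda$ with $h^2\Lambda\inf\ell_n\ge4B$, and let $W_n=\{i:n\le i\le n+\Lambda\ell_n\}$. We claim that

$$\max_{i\in W_n}\|x_i-x_n\|\to0.\tag{2.4}$$

This is clear for bounded $\ell_n$, so assume $\ell=\ell_n\to\infty$. Fix a real $k\in[0,\Lambda\ell]$, and consider

$$w(\tau)=X(\tau+k)-X(\tau)\quad\text{on}\quad \mathcal J=[\tau_n-ch^2\ell^2/2,\ \tau_n].$$

For large $n$, all indices used below lie within $c\ell^2$ of $n$. If $i=i_m(\tau)$ and $j=i_m(\tau+k)$, then $|i-j|\le L\ell$, and (2.1) gives $|s_{j,m}/s_{i,m}-1|\le L/\ell$. Write

$$V_m(\tau+k)-V_m(\tau)=s_{j,m}(v_{j,m}-v_{i,m})+(s_{j,m}/s_{i,m}-1)V_m(\tau).$$

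Put $\tilde G(\tau)=G(\tau)+G(\tau+k)$ and $\tilde V(\tau)=\sum_m(\|V_m(\tau)\|+\|V_m(\tau+k)\|)$. By (2.3), $w(\tau)$ is within $L\tilde G(\tau)$ of $u_{j,m}-u_{i,m}$. Since $w$ and the $s_{j,m}$ are bounded, (2.2) yields, almost everywhere on $\mathcal J$,

$$\frac d{d\tau}\|w\|^2=-2\sum_m\langle V_m(\tau+k)-V_m(\tau),w\rangle\le L\Big(\tilde G^2+\tilde V\tilde G+\frac{\tilde V}\ell\Big).$$

Cover $\mathcal J$ by consecutive unit intervals. On each of them, $\int\tilde V$ and $\sup\tilde G$ are at most $L$ times a sum of boundedly many $E_i$. Each $E_i$ is used boundedly often. By the Cauchy–Schwarz inequality, the integral of the right side over $\mathcal J$ is at most $L(\varepsilon_n^2+\varepsilon_n)$. In the same way,

$$\int_{\mathcal J}\|w\|\le k\int_{\mathcal J+[0,k]}\sum_m\|V_m\|\le L\ell^2\varepsilon_n .$$

Thus $\|w\|\le L\varepsilon_n$ at some point of $\mathcal J$. Integrating from that point gives $\|w(\tau_n)\|^2\le L(\varepsilon_n^2+\varepsilon_n)$, uniformly in $k$. Taking $k=\tau_i-\tau_n$ with $i\in W_n$ and using (2.3) proves (2.4).

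*Step 3. We show that $z\in\mathcal F$.* Since $y_n\rightharpoonup z$ and $y_n-Sy_n\to0$, Lemma 1.4 gives $z\in F(S)$.

Fix $m\ge1$ and $x^*\in\mathcal F$. On $W_n$ we have $s_{i,m}\ge s_{n,m}/L$. This follows from (2.1) if $\ell_n\to\infty$, and directly from (c) if $\ell_n$ is bounded. Also,

$$\sum_{i\in W_n}t_{i,m}/s_{i,m}\ge h^2\Lambda\ell_n-2B\ge h^2\Lambda\ell_n/2 .$$

Hence, using the Cauchy–Schwarz inequality for the second estimate,

$$\sum_{i\in W_n}r_{i,m}\ge\ell_ns_{n,m}/L,\qquad\sum_{i\in W_n}r_{i,m}^2\ge\ell_ns_{n,m}^2/L.\tag{2.5}$$

Suppose that $\omega_m=4$. Then the second sum in (2.5) is at least $1/L$. By Lemma 1.5,

$$\sum_ir_{i,m}^2\big(\|v_{i,m}\|^2+\|A_mx_i-A_mx^*\|^2\big)<\infty .$$

We can therefore choose $i=i(n)\in W_n$ with $v_{i,m}\to0$ and $A_mx_i\to A_mx^*$. By (2.4), $x_i\rightharpoonup z$ and $u_{i,m}\rightharpoonup z$. Lemma 1.4 gives $A_mz=A_mx^*$ and $-A_mx^*\in M_mz$.

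Suppose that $M_m=\partial f$. Then the first sum in (2.5) is at least $1/L$. By (1.3), we can choose $i=i(n)\in W_n$ with $\mu_{i,m}\to0$ and $A_mx_i\to A_mx^*$. Again $A_mz=A_mx^*$. The function

$$\tilde f(u)=f(u)-f(x^*)+\langle A_mx^*,u-x^*\rangle$$

is nonnegative, and the subgradient inequality at $u_{i,m}$ gives $\tilde f(u_{i,m})\le\mu_{i,m}$. By weak lower semicontinuity, $z$ minimizes $\tilde f$. Hence $-A_mz\in\partial f(z)$.

Thus $z\in\mathcal F$, and Lemma 1.3 completes the proof. □

**Remark 2.1.** The choice $s_{n,m}=\gamma_{n,m}r_{n,m}/(1-\beta_n)$ makes every term in (b) vanish. If the steps are bounded below, it also satisfies (c). Hence Theorem 2.1 contains Theorem 1.1.

**Corollary 2.2.** *Assume (a), and let $r_{n,m}=c_m(n+1)^{-p_m}$ with $p_m\ge0$. The conclusion of Theorem 2.1 holds in each of the following cases.*

(i) *The increments of $\beta_n$ and $\gamma_{n,m}$ are $O(n^{-q})$, and $\omega_mp_m\le q\le1$ for all $m$.*

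(ii) *The sequences $\alpha_n$, $\beta_n$, $\gamma_{n,m}$ are periodic, and $\omega_mp_m\le1$ for all $m$.*

**Proof.** For (i), use the choice in Remark 2.1. For (ii), take $s_{n,m}=C_mr_{n,m}$, with $C_m$ chosen so that the terms in (b) add up to zero over a common period. □

We next estimate the residuals. Put

$$\Delta_n=|\beta_{n+1}-\beta_n|+\sum_m\Big(|\gamma_{n+1,m}-\gamma_{n,m}|+\Big|1-\frac{r_{n,m}}{r_{n+1,m}}\Big|\Big).$$

Call $\{\delta_n\}_{n\ge1}\subset(0,1]$ a *gauge* if $\delta_n$ is nonincreasing and $n\delta_n$ is nondecreasing. The powers $n^{-q}$, $0\le q\le1$, are examples.

**Theorem 2.3.** *Let $\{x_n\}$ be generated by (1.1) under (a). With $L$ depending only on $h$ and $K$,*

$$E_n\le L\operatorname{dist}(x_0,\mathcal F)\min_{0\le k\le n}\Big(\frac1{n-k+1}+\sum_{i=k}^{n-1}\Delta_i^2\Big)^{1/4}.$$

*If $\Delta_n=O(\delta_n)$ for a gauge $\{\delta_n\}$, then $E_n=o(\delta_n^{1/4})$.*

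**Proof.** If $u=(I+rM_m)^{-1}(x-rA_mx)$, then for every $s>0$,

$$u=(I+sM_m)^{-1}\big(u+\tfrac sr(x-u)-sA_mx\big).$$

Nonexpansiveness of the resolvent therefore gives

$$\|e_{n,m}(x)-e_{n+1,m}(x)\|\le|1-r_{n,m}/r_{n+1,m}|\,\|e_{n+1,m}(x)\|.$$

Since $I-S$ is $2/h$-Lipschitz, it follows that $\|R_{n+1}x_{n+1}-R_nx_{n+1}\|\le L\Delta_nE_{n+1}$. Also $(1-\alpha_n)R_nx_{n+1}=T_nx_n-T_nx_{n+1}$, so $\|R_nx_{n+1}\|\le\|R_nx_n\|$. Hence

$$\|R_{n+1}x_{n+1}\|\le\|R_nx_n\|+L\Delta_nE_{n+1}.$$

Sum these inequalities, starting from an index in $[k,n]$ at which $E_i$ is smallest. The Cauchy–Schwarz inequality gives

$$\|R_nx_n\|^2\le L\Big(\sum_{i=k}^nE_i^2\Big)\Big(\frac1{n-k+1}+\sum_{i=k}^{n-1}\Delta_i^2\Big).\tag{2.6}$$

Lemma 1.5 with $x^*=P_{\mathcal F}x_0$ yields $E_n^2\le L\|R_nx_n\|\,\|x_0-x^*\|$ and $\sum E_i^2\le L\|x_0-x^*\|^2$. This proves the first assertion.

For the second, take $n-k=\lfloor\delta_1/(2\delta_n)\rfloor\le n/2$. Then $\delta_i\le2\delta_n$ on $[k,n]$. The last factor of (2.6) is $O(\delta_n)$, and the first sum tends to zero. □

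To prove sharpness, we work in $V=L^2(\mathbb R)$. For a smooth function $c$, the operator $\Gamma_cz=cz'+\frac12c'z$ is skew-symmetric on $C_c^\infty(\mathbb R)$ and does not enlarge supports. Fix a smooth $\varphi\ge0$ of norm one, supported in $[-1,1]$. The *packet* with center $\xi$ and width $\sigma$ is the function $\sigma^{-1/2}\varphi((\cdot-\xi)/\sigma)$. In the rest of this section, $L$ denotes an absolute constant.

**Lemma 2.4.** *Let $\{\delta_n\}$ be a gauge with $n\delta_n/\log n\to\infty$. Let $\lambda_k>0$ satisfy $\delta_{2^k}\lambda_k^2\to\infty$ along an infinite set $\mathcal K\subset\mathbb N$, and let $\epsilon>0$. Then there are a smooth function $b$, numbers $\theta_n$ and packets $z_n$ of widths $\sigma_n\ge1$ with the following properties.*

(i) $|\theta_n|\le1/20$, $|\theta_{n+1}-\theta_n|\le\delta_n$, $\sum_{n\le N}\theta_n=O(\log^3N)$, *and* $\sum\sigma_n^{-2}\le\epsilon$.

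(ii) *For $\Gamma,\Gamma'\in\{\Gamma_1,\Gamma_b\}$,*
$$\|\Gamma z_n\|\le L\sigma_n^{-1},\qquad\|\Gamma'\Gamma z_n\|+\|z_{n+1}-z_n+\Gamma_{1+\theta_nb}z_n\|\le L\sigma_n^{-2}.$$

(iii) *For infinitely many $k\in\mathcal K$, there is an interval of integers $I\subset(2^k,2^{k+1})$, called a window, with $|I|\le9\lambda_k$ and $\sigma_n\ge|I|/9$ on $I$. One of its packets, denoted by $f$, has support disjoint from that of every $z_n$ with $n\notin I$. The lengths of the windows tend to infinity.*

**Proof.** Replacing $\lambda_k$ by $\min\{\lambda_k,2^{k/2}\}$, we may assume $\lambda_k\le2^{k/2}$. Note that $\lambda_k\to\infty$ along $\mathcal K$.

We pass from $z_n$ to $z_{n+1}$ by solving $\dot z=-\Gamma_cz$, with $c=1+\theta_nb$, for one unit of time. As long as $c$ is affine near its support, a packet remains a packet, with $\dot\xi=c(\xi)$ and $\dot\sigma=c'\sigma$.

*One stage.* Fix a smooth function $b_0$, supported in $[2,18]$, with $b_0(t)=t-10$ on $[3,17]$. Suppose that at an index $n\in[2^k,2^{k+1})$ the packet has center $\xi$ and width $\sigma\ge1$. Put

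$$T=\lceil\sigma\rceil,\qquad\delta=\delta_{2^{k+1}}\ge\delta_{2^k}/2,\qquad a=\min\{1/20,\ \delta T,\ k^3/T\}.$$

A stage lasts $20T$ steps. It adds the piece $\pm b_0((\cdot-\xi)/T)$ to $b$ and uses the pulse

$$\theta_{n+i}=\pm a\max\{0,\,1-|i-10T|/T\},\qquad0\le i<20T.$$

The pulse has increments at most $\delta$, and its sum is $\pm aT$, where $aT\le k^3$. Choose its sign opposite to that of the preceding partial sum of $\theta$. This keeps all partial sums so far bounded by $k^3$.

On $\xi+[3T,17T]$, the function $b$ is affine and $|b|\le7$. Thus the pulse displaces the center from unit-speed translation by at most $7aT<T/2$, and the width stays below $2T$. During the pulse the support therefore stays in $\xi+[6T,14T]$, so the solution remains a packet. The stage multiplies the width by $e^a$ or $e^{-a}$, and we select either factor through the sign of the piece of $b$.

These bounds also show that the pieces of successive stages are disjoint and that, during a stage, the packet meets only the piece of that stage. On its support, $|b^{(j)}|\le L\sigma^{-j}$ for $j=0,1,2$. Differentiation and Taylor's formula, with $\ddot z=\Gamma_c^2z$, give (ii).

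*A run of stages.* Consider consecutive stages that all expand, or all compress, the packet, with widths in $[\sigma_-,\sigma_+]$ and $\sigma_-\ge1$. In each stage,

$$1\le a\Big(20+\frac1{\delta\sigma}+\frac{2\sigma}{k^3}\Big),$$

and $a\le1/20$ is the absolute increment of $\log\sigma$. Multiply this inequality by $\sigma$ or by $1/\sigma$, sum over the stages, and compare with integrals in $\log\sigma$. The duration of the run and its contribution to $\sum\sigma_n^{-2}$ are at most, respectively,

$$L\Big(\sigma_++\frac{\log\sigma_+}\delta+\frac{\sigma_+^2}{k^3}\Big)\quad\text{and}\quad L\Big(\frac1{\sigma_-}+\frac1{\delta\sigma_-^2}+\frac{\log\sigma_+}{k^3}\Big).\tag{2.7}$$

*The schedule.* Put $\Sigma_k=k2^{k/2}$. Until the index $2^{k_0}$, translate a packet of width $\Sigma_{k_0}$, with $\theta_n=0$. Each later block $[2^k,2^{k+1})$ will begin with a width in $[\Sigma_k,2\Sigma_k]$. For $k$ in a sparse infinite subset of $\mathcal K$, first compress until the width is at most $\lambda_k$; it is then at least $\lambda_k/2$. In every block, next expand until the width is at least $\Sigma_{k+1}$, and translate for the remaining steps.

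By (2.7) and $2^k\delta/k\to\infty$, the runs take $o(2^k)$ steps. Thus they fit into the block when $k_0$ is large. The initial segment contributes $k_0^{-2}$ to $\sum\sigma_n^{-2}$. Block $k$ contributes at most $L/k^2$, plus $L(\lambda_k^{-1}+(\delta\lambda_k^2)^{-1})$ if it contains a compression. A large $k_0$ and a sufficiently sparse subset give (i).

Finally, let $n^*$ be an index at which a compression ends. Put $f=z_{n^*}$, $T=\lceil\sigma_{n^*}\rceil$ and $I=\{n:|n-n^*|\le2T\}$. The motion is a translation for $9T$ steps on either side of $n^*$, and all points of the support always move to the right. This proves (iii). □

Now specialize (1.1) by taking

$$\begin{gathered}C=H,\quad K=2,\quad\kappa=0,\quad\nu_1=\nu_2=1,\quad\alpha_n=\beta_n=\tfrac12,\\ r_{n,1}=r_n,\quad r_{n,2}=1,\quad\gamma_{n,1}=\gamma_n,\quad\gamma_{n,2}=1-\gamma_n.\end{gathered}\tag{2.8}$$

Given a gauge, call the weights *admissible* if $\gamma_n\in[1/3,2/3]$ and $|\gamma_{n+1}-\gamma_n|\le\delta_n$ for $n\ge1$.

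**Theorem 2.5.** *Let $H$ be infinite-dimensional, and let $\{\delta_n\}$ be a gauge with $n\delta_n/\log n\to\infty$. Let $r_n\in(0,1]$ satisfy $\log(r_{n+1}/r_n)=O(1/n)$. In the setting (2.8), the following hold.*

(i) *The sequence $\{x_n\}$ converges weakly for all data, all starting points and all admissible weights if and only if $\delta_n=O(r_n^4)$.*

(ii) *If $M_1$ is restricted to subdifferentials, the corresponding necessary and sufficient condition is $\delta_n=O(r_n^2)$.*

(iii) *Let $r_n=1$. For every positive sequence $\psi_n\to0$, there are data, a starting point and admissible weights such that $\limsup_nE_n/(\psi_n\delta_n^{1/4})=\infty$.*

*In all the examples, $A_1=A_2=0$, $S$ is firmly nonexpansive, and $\sum_{n\le N}(\gamma_n-\frac12)=O(\log^3N)$.*

**Proof.** Sufficiency in (i) and (ii) follows from Theorem 2.1 with $s_{n,1}=2\gamma_nr_n$ and $s_{n,2}=2(1-\gamma_n)$.

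For the examples, we construct approximate orbits $\{X_n\}$ with

$$\sum_n\|X_{n+1}-T_nX_n\|\le1/10.\tag{2.9}$$

Since the $T_n$ are nonexpansive, the orbit starting at $x_0=X_0$ then satisfies $\|x_n-X_n\|\le1/10$. Identify $V$ with a subspace of $H$ whose orthogonal complement contains an orthonormal sequence $w,g_1,g_2,\dots$.

*Step 1. A reference orbit.* The numbers $r_n$ are uniformly comparable on each dyadic block. If the condition in (i) fails, then $\delta_{2^k}/r_{2^k}^4\to\infty$ along an infinite set $\mathcal K$, and we put $\lambda_k=\delta_{2^k}^{-1/4}r_{2^k}^{-1}$. If the condition in (ii) fails, we choose $\mathcal K$ with $\delta_{2^k}/r_{2^k}^2\to\infty$ and put $\lambda_k=\delta_{2^k}^{-1/4}r_{2^k}^{-1/2}$.

Apply Lemma 2.4 with a small absolute constant $\epsilon\le1/10$. Along the windows,

$$|I|\max_Ir_n^2\to0\ \text{ in case (i)},\qquad|I|\max_Ir_n\to0\ \text{ in case (ii)}.\tag{2.10}$$

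Set $\gamma_n=\frac12-\theta_n$ and

$$p_n=z_n-\Gamma_{2b}z_n,\qquad v_n=\Gamma_{2b}p_n,$$
$$p_n'=z_n-(1-\gamma_n)\Gamma_{2b}z_n-\Gamma_{4-2b}z_n,\qquad v_n'=\Gamma_{4-2b}p_n' .$$

By Lemma 2.4(ii), the following hold with errors of norm at most $L\sigma_n^{-2}$:

$$p_n+v_n\approx z_n,\qquad p_n'+v_n'\approx z_n-(1-\gamma_n)v_n,\qquad z_{n+1}\approx z_n-\tfrac12(1-\gamma_n)v_n-\tfrac14v_n'.\tag{2.11}$$

Skew-symmetry gives, for all $n$ and $k$,

$$\langle v_n,p_k\rangle+\langle v_k,p_n\rangle=0.\tag{2.12}$$

On a window, $\|v_n\|+\|p_n-z_n\|\le L/|I|$. This bound and (2.12) also hold for the primed vectors.

*Step 2. We bend the orbit towards $w$.* We shall select windows $I_1<I_2<\cdots$ inductively, each sufficiently far out in terms of its predecessors, and discard the others. Let $f_j$ be their distinguished packets, which are orthonormal. Put

$$N_j=|I_j|,\qquad\underline r_j=\min_{I_j}r_n,\qquad\epsilon_j=2^{-j}\epsilon,$$
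$$d_j=\frac{w-f_j}{\sqrt2}-\frac4{\epsilon_j}\sum_{i<j}g_i,\qquad c_j=\frac{\epsilon_j}{4\|d_j\|\sqrt{N_j}}.$$

The norm of $d_j$ does not depend on the window selected. The windows constructed in Lemma 2.4 have length $O(2^{k/2})$, so we may require

$$r_n\le2\underline r_j,\qquad\|v_n\|,\ \|v_n'\|\le c_j/5\qquad(n\in I_j).\tag{2.13}$$

For compactly supported $z\in V$, define

$$Qz=z+\sum_j\langle z,f_j\rangle\Big(\frac{w+f_j}{\sqrt2}-f_j\Big).$$

Direct computation gives

$$\langle Qz,Q\tilde z\rangle=\langle z,\tilde z\rangle+\tfrac12\sum_{i\ne j}\langle z,f_i\rangle\langle\tilde z,f_j\rangle,\qquad\langle d_i,Qz\rangle=\tfrac12\sum_{j\ne i}\langle z,f_j\rangle.\tag{2.14}$$

Every reference vector with index outside $I_j$ is orthogonal to $f_j$, and the windows are not adjacent. Hence $Q$ preserves the norms of the reference vectors and of the errors in (2.11).

On $I_j$, start from $\xi_n=-c_j$ at the first index and define

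$$\eta_n=\xi_n-c_jr_n/\underline r_j,\qquad\xi_n'=\gamma_n\eta_n,\qquad\xi_{n+1}=\tfrac12\xi_n+\tfrac14\xi_n'.$$

By induction, $\xi_n\in[-c_j,-c_j/5]$, $\eta_n\in[-3c_j,-6c_j/5]$ and $\xi_n'\in[-2c_j,-2c_j/5]$. For $n\in I_j$, put

$$X_n=Qz_n+\epsilon_jg_j+\xi_nd_j,\qquad U_n=Qz_n+\epsilon_jg_j+\eta_nd_j,$$
$$P_n=Qp_n+\epsilon_jg_j,\qquad V_n=Qv_n+\frac{\epsilon_j}{N_j}g_j+\xi_nd_j .$$

Define $P_n',V_n'$ in the same way from $p_n',v_n',\xi_n'$. Outside the windows, put $X_n=U_n=z_n$, $(P_n,V_n)=(p_n,v_n)$ and $(P_n',V_n')=(p_n',v_n')$.

*Step 3. The operators $M_2$ and $S$.* We show that the pairs $(P_n,V_n)$, together with $(0,0)$, form a monotone set. Regard $(0,0)$ as a pair outside the windows. By (2.12) and (2.14), the product $\langle V_n-V_k,P_n-P_k\rangle$ is zero if both indices lie in the same window or both lie outside the windows. It equals $\epsilon_j^2/N_j$ if one index lies in $I_j$ and the other in no window.

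Let $k\in I_i$ and $n\in I_j$, with $i<j$. Then

$$\langle V_k,P_n\rangle=\langle v_k,p_n\rangle+\tfrac12\big(\langle v_k,f_i\rangle+\xi_k\big)\langle p_n,f_j\rangle .$$

The factor in parentheses lies in $[-1,0]$ by (2.13). Packets are nonnegative, so $\langle p_n,f_j\rangle\ge-L/N_j$. Thus $\langle V_k,P_n\rangle\le\langle v_k,p_n\rangle+L/N_j$. Since $\|V_n\|+\|v_n\|\le L/\sqrt{N_j}$, we also have $\langle V_n,P_k\rangle\le\langle v_n,p_k\rangle+L/\sqrt{N_j}$. Using (2.12),

$$\langle V_n-V_k,P_n-P_k\rangle\ge\epsilon_i^2/N_i-L/\sqrt{N_j},$$

which is nonnegative when $I_j$ is far enough out.

The same argument applies to the primed pairs. Let $M_2$ and $M'$ be maximal monotone extensions of the unprimed and primed sets, and put $S=(I+M')^{-1}$.

*Step 4. The operator $M_1$.* Put

$$a_j=\frac1{\underline r_j}\Big(c_jd_j+\frac{\epsilon_j}{N_j}g_j\Big).$$

This vector is orthogonal to $U_n$ for every $n$ outside the windows. Also $\|U_n\|\le2$ for all $n$. For $n\in I_j$ and $k\in I_i$ with $i<j$, we have

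$$\langle a_j,U_n\rangle\ge\frac{\epsilon_j^2}{2\underline r_jN_j},\qquad\langle a_j,U_k\rangle\le-\frac{c_j}{\underline r_j},\qquad\langle a_i,U_n\rangle\le2\|a_i\|.\tag{2.15}$$

The first inequality uses $c_j|\eta_n|\,\|d_j\|^2\le3\epsilon_j^2/(16N_j)$. For the second, $\sum_{l<j}\langle g_l,U_k\rangle\ge\epsilon_i$, so $\langle d_j,U_k\rangle\le2-4\epsilon_i/\epsilon_j\le-1$.

In case (i), (2.10) allows us to require $c_j/\underline r_j\ge2\|a_i\|$ for all $i<j$. Consider the pairs $(U_n,a_j)$ for $n\in I_j$, the pairs $(U_n,0)$ for $n$ outside the windows, and $(0,0)$. By (2.15), they form a monotone set. Let $M_1$ be a maximal monotone extension.

In case (ii), (2.10) allows us to require $\epsilon_j^2/(2\underline r_jN_j)\ge2\|a_i\|$ for all $i<j$. The function

$$\Psi(x)=\max\{0,\ \sup_j\langle a_j,x\rangle\}$$

is proper, convex and lower semicontinuous. By (2.15), $\Psi(U_n)=\langle a_j,U_n\rangle$ on $I_j$, while $\Psi(U_n)=0$ outside the windows. Thus the graph of $M_1=\partial\Psi$ contains the same pairs.

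In both cases, take $A_1=A_2=0$. Then $0\in\mathcal F$.

*Step 5. Failure of convergence.* Let $n\in I_j$, and let $\approx$ now allow an error of at most $L(\sigma_n^{-2}+\epsilon_j/N_j)$. By construction and (2.11), $U_n+r_na_j\approx X_n\approx P_n+V_n$. Lemma 1.4 gives

$$(I+r_nM_1)^{-1}X_n\approx U_n,\qquad(I+M_2)^{-1}X_n\approx X_n-V_n .$$

The weighted mean $Y_n$ of these two resolvent values therefore satisfies

$$Y_n\approx Q\big(z_n-(1-\gamma_n)v_n\big)+\epsilon_jg_j+\xi_n'd_j\approx P_n'+V_n'.$$

Hence $(I-S)Y_n\approx V_n'$, and

$$T_nX_n=\tfrac12X_n+\tfrac12Y_n-\tfrac14(I-S)Y_n\approx Qz_{n+1}+\epsilon_jg_j+\xi_{n+1}d_j .$$

Outside the windows, the same computation gives $\|T_nX_n-Qz_{n+1}\|\le L\sigma_n^{-2}$. Entering and leaving $I_j$ each add an error of at most $2\epsilon_j$. The sum in (2.9) is thus at most $L\epsilon$, and (2.9) holds for small $\epsilon$.

When $z_n=f_j$, we have $\langle X_n,w\rangle=(1+\xi_n)/\sqrt2\ge1/2$. Outside the windows, $\langle X_n,w\rangle=0$. Hence $\langle x_n,w\rangle$ has no limit. This proves (i) and (ii).

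*Step 6. Optimality of the rate.* Enlarging $\psi_n$, assume that it is nonincreasing. Apply Lemma 2.4 with $\lambda_k=\delta_{2^k}^{-1/2}/\psi_{2^k}$, and define the weights and reference vectors as in Step 1. Select windows $I_j\subset(2^{k_j},2^{k_j+1})$ with $\psi_{2^{k_j}}\le\epsilon_j^2$ and $N_j\ge1/\epsilon_j$. This time put $c_j=(\epsilon_j/N_j)^{1/2}\le\epsilon_j$.

Let $M_1$ be the bounded skew operator with $M_1f_j=c_jg_j$ and $M_1g_j=-c_jf_j$ that vanishes on the orthogonal complement of these vectors. Let $M_2$ and $M'$ be maximal monotone extensions of the sets of pairs

$$(p,\Gamma_{2b}p+g)\quad\text{and}\quad(p,\Gamma_{4-2b}p+g),\qquad p\in C_c^\infty(\mathbb R),\ g\perp V,$$

respectively. Put $S=(I+M')^{-1}$ and $A_1=A_2=0$. Again $0\in\mathcal F$.

On $I_j$, start from $\xi_n=0$ and set

$$\eta_n=\xi_n-c_j\langle z_n,f_j\rangle,\qquad\xi_{n+1}=\tfrac12\xi_n+\tfrac14\gamma_n\eta_n,$$
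$$X_n=z_n+\xi_ng_j,\qquad U_n=z_n+\eta_ng_j .$$

Elsewhere set $X_n=U_n=z_n$. On $I_j$, we have $|\xi_n|\le c_j$ and $\|U_n+M_1U_n-X_n\|\le2\epsilon_j/N_j$. The computation of Step 5, with the pairs $(p_n,v_n+\xi_ng_j)$ and $(p_n',v_n'+\gamma_n\eta_ng_j)$, gives (2.9).

When $z_n=f_j$, we have $\|u_{n,1}-U_n\|\le1/10+2\epsilon_j\le1/2$, and so

$$E_n\ge\|M_1u_{n,1}\|\ge c_j\langle u_{n,1},f_j\rangle\ge c_j/2 .$$

Since $N_j\le9\lambda_{k_j}$, at these indices

$$\frac{E_n}{\psi_n\delta_n^{1/4}}\ge\frac16\Big(\frac{\epsilon_j}{\psi_{2^{k_j}}}\Big)^{1/2}\ge\frac1{6\sqrt{\epsilon_j}}\to\infty .$$

This proves (iii). □

**Remark 2.2.** For $r_n=(n+1)^{-p}$, $p\ge0$, and $\delta_n=n^{-q}$, $0\le q<1$, the exact conditions in Theorem 2.5 are $4p\le q$ and $2p\le q$. With $\delta_n=1$, part (iii) shows that the hypotheses of Theorem 1.1 alone imply no rate for $E_n$.

**Remark 2.3.** Take $\delta_n=1$, $r_n=(n+1)^{-p}$ with $0<p\le1/4$, $s_{n,1}=r_n$ and $s_{n,2}=1$. Then (c) holds, so Theorem 2.5 shows that boundedness in (b) cannot be relaxed to $O(\log^3N)$. We do not determine the exact growth allowed in (b). We also make no necessity claim for gauges of order $(\log n)/n$ or smaller.

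## 3 Applications

In this section, (a) is in force and $r_{n,m}=c_m(n+1)^{-p}$ with $p\ge0$. The increments of $\beta_n$ and $\gamma_{n,m}$ are $O(n^{-q})$, where $0\le q\le1$, and $S$ is a $\kappa$-strict pseudocontraction on $C$. The points $y_n$ and $x_{n+1}$ are formed as in (1.1). When $A_m=0$, the constant $\nu_m$ is arbitrary, and so is $c_m>0$. In each case below, Theorem 2.3 also gives $E_n=o(n^{-q/4})$.

Our first application concerns common minimizers.

**Theorem 3.1.** *Let $C=H$, and let $f_1,\dots,f_K$ be proper convex lower semicontinuous functions with $\mathcal F=F(S)\cap\bigcap_m\operatorname{argmin}f_m\ne\emptyset$. Put*

$$u_{n,m}=\operatorname*{argmin}_{z\in H}\Big\{f_m(z)+\frac{\|z-x_n\|^2}{2r_{n,m}}\Big\}.$$

*If $2p\le q$, then $\{x_n\}$ converges weakly to $\lim_nP_{\mathcal F}x_n$.*

**Proof.** Apply Corollary 2.2 with $A_m=0$ and $M_m=\partial f_m$. □

The second concerns the solution sets $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \forall y\in C\}$ of variational inequalities.

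**Theorem 3.2.** *Let $A_m:C\to H$ be $\nu_m$-inverse strongly monotone, with $\mathcal F=F(S)\cap\bigcap_mVI(C,A_m)\ne\emptyset$. Put $u_{n,m}=P_C(x_n-r_{n,m}A_mx_n)$. If $2p\le q$, then $\{x_n\}$ converges weakly to $\lim_nP_{\mathcal F}x_n$.*

**Proof.** Let $M_m$ be the subdifferential of the indicator function of $C$. Its resolvent is $P_C$, and $(A_m+M_m)^{-1}(0)=VI(C,A_m)$. Apply Corollary 2.2. □

The last concerns equilibrium problems. Let $G:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

- $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
- $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- $G(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(G)=\{x\in C:G(x,y)\ge0\ \forall y\in C\}$.

**Lemma 3.3** ([13]). *There is a maximal monotone operator $M_G$, with domain in $C$ and zero set $EP(G)$, such that $u=(I+rM_G)^{-1}x$ is the unique point of $C$ satisfying $G(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

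**Theorem 3.4.** *Let $G_1,\dots,G_K$ satisfy the conditions above, with $\mathcal F=F(S)\cap\bigcap_mEP(G_m)\ne\emptyset$. Let $u_{n,m}\in C$ solve*

$$G_m(u_{n,m},y)+\frac1{r_{n,m}}\langle y-u_{n,m},u_{n,m}-x_n\rangle\ge0,\quad\forall y\in C.$$

*If $4p\le q$, then $\{x_n\}$ converges weakly to $\lim_nP_{\mathcal F}x_n$.*

**Proof.** Combine Lemma 3.3 with Corollary 2.2, taking $A_m=0$ and $M_m=M_{G_m}$. □

## References

1. Takahashi, W, Toyoda, M: Weak convergence theorems for nonexpansive mappings and monotone mappings. J Optim Theory Appl. **118**, 417–428 (2003)
2. Tada, A, Takahashi, W: Weak and strong convergence theorems for a nonexpansive mapping and an equilibrium problem. J Optim Theory Appl. **133**, 359–370 (2007)
3. Zhang, M: Iterative algorithms for common elements in fixed point sets and zero point sets with applications. Fixed Point Theory Appl. **2012**, 21 (2012)
4. Brézis, H, Lions, PL: Produits infinis de résolvantes. Israel J Math. **29**, 329–345 (1978)
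5. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl. **72**, 383–390 (1979)
6. Combettes, PL: Solving monotone inclusions via compositions of nonexpansive averaged operators. Optimization **53**, 475–504 (2004)
7. Bartz, S, Dao, MN, Phan, HM: Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185
8. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
9. Kobayashi, Y: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J Math Soc Japan **27**, 640–665 (1975)
10. Genel, A, Lindenstrauss, J: An example concerning fixed points. Israel J Math. **22**, 81–86 (1975)
11. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
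12. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
13. Takahashi, S, Takahashi, W, Toyoda, M: Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. J Optim Theory Appl. **147**, 27–41 (2010)
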